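# Probabilistic Generating Circuits Can Outperform Probabilistic Circuits by n − o(n) Bits of Log-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic generating circuits (PGCs) are known to be exponentially more succinct than decomposable probabilistic circuits (PCs) when a distribution must be represented exactly. We show that their advantage in log-likelihood can be asymptotically as large as possible. For every $\delta>0$ we construct a PGC of nearly linear size on $n$ binary variables whose distribution has entropy at most $\delta n$, while every decomposable PC of size $2^{n^{\Omega(1/\log(1/\delta))}}$ has log-loss at least $(1-\delta)n$ on it. The uniform distribution already achieves log-loss $n$. The bound holds even if the leaves of the PC are arbitrary determinantal point processes or other strongly Rayleigh distributions. For a second PGC, such circuits lose $\Omega(n)$ bits unless they have size $2^{\Omega(n)}$.

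## 1 Introduction

Tractable probabilistic models are usually compared by expressive efficiency, that is, by the size one model needs to reproduce another. Zhang, Juba and Van den Broeck (2021) introduced probabilistic generating circuits (PGCs). Their Theorem 2 states that some polynomial-size PGCs require decomposable probabilistic circuits (PCs) of exponential size. The witnesses are determinantal point processes (DPPs), whose hardness is due to Martens and Medabalimi (2014) and Zhang et al. (2020).

The sizes in this separation have since been sharpened. A lower bound of $2^{\Omega(n)}$ holds for directed spanning trees of expanders (Chattopadhyay et al., 2022), for polynomials with small depth-three circuits (Cavalar et al., 2025), and for polynomials with linear-size circuits (Arenas et al., 2026). Gonçalves and Zuidberg Dos Mártires (2026) give related separations among non-monotone circuits.

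These theorems concern exact representation, whereas density estimators are judged by log-likelihood. A PC that cannot represent a distribution might still come within a fraction of a bit of it. Approximation lower bounds such as that of Leland and Choi (2025), for deterministic PCs, exclude a small total variation distance but leave the size of the loss open. This leads to the question studied here: *how much log-likelihood can be lost by using a PC in place of a PGC?*

The loss need never exceed $n$ bits, because the uniform distribution is a small PC. We show that it can be $n-o(n)$ bits. We know of no earlier result of this kind, and no DPP could provide one: a DPP has at least half the entropy of the product of its marginals (Anari et al., 2018), so it is within $n/2$ bits of a small PC.

Our bounds also hold against PCs with DPP leaves. Zhang et al. (2021, Section 4) argued that PGCs go beyond this combined model, but did not prove a lower bound for it.

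The construction repeats a few random bits many times and scatters the copies. A determinant lets a PGC sum over exponentially many ways of scattering them. A PC benefits only from copies that it generates at nearly the same time, and we show that it can arrange this for very few of them.

Section 2 defines the models and states the results. Section 3 constructs the PGCs, and Section 4 explains the lower bound. Section 5 lists open questions. All proofs are in the Appendix.

## 2 Generating Circuits and Their Competitors

Logarithms are to base 2. The *log-loss* of $Q$ on $P$ is
$$\mathbb E_{X\sim P}\log(1/Q(X))=H(P)+\mathrm{KL}(P\|Q).$$

### 2.1 The Models

The *generating polynomial* of a distribution $P$ on $\{0,1\}^n$ is $\sum_xP(x)\prod_iz_i^{x_i}$. A *PGC* for $P$ is a circuit of weighted sums and products, with weights of either sign, that computes this polynomial. Its size is its number of edges.

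A *PC* is a circuit of sums with nonnegative weights and products, whose value at $x$ is proportional to the probability of $x$. The *scope* of a node is the set of variables below it. A PC is *decomposable* if the children of every product have disjoint scopes.

We allow two powerful kinds of leaves.

- A distribution is *strongly Rayleigh* (SR) if its generating polynomial is nonzero whenever all $z_i$ have positive imaginary part. Every DPP with a symmetric kernel is SR (Borcea et al., 2009).
- A distribution $q$ has *width at most $s$* if its variables can be ordered so that, for every split into a prefix $x$ and a suffix $y$, the matrix $[q(x,y)]$ has rank at most $s$.

**Definition 1.** A *hybrid PC of size $s$* is a decomposable PC with at most $s$ edges in which each leaf is a nonnegative constant, an SR distribution, or a distribution of width at most $s$. A leaf may have any scope.

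Ordinary decomposable PCs are the special case with univariate leaves. We identify a PC with the distribution it represents.

### 2.2 The Separation

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $\delta\in[2^{-c\sqrt{\log n}},1/2]$. One can construct in polynomial time a PGC of size $O(n^{1+\varepsilon})$ whose distribution $P$ on $\{0,1\}^n$ is supported on at most $2^{\delta n}$ points, and for which every hybrid PC $Q$ of size at most $2^{n^{c/\log(1/\delta)}}$ satisfies
$$\mathrm{KL}(P\|Q)\ge(1-\delta)n\qquad\text{and}\qquad\Pr_{X\sim P}\big[Q(X)>2^{-(1-\delta)n}\big]\le2^{-n^{1-\varepsilon}}.$$

Taking the smallest permitted $\delta$ gives the asymptotically largest possible gap.

**Corollary 1.** Some PGCs of size $O(n^{1+\varepsilon})$ have entropy $o(n)$ and divergence $n-o(n)$ from every hybrid PC of size at most $2^{2^{\sqrt{\log n}}}$. This includes all hybrid PCs of quasi-polynomial size.

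A simpler version of the construction keeps a linear gap up to strongly exponential size.

**Theorem 2.** There is $c>0$ such that, for all large $n$, some explicit PGC of size $O(n^4)$ represents a distribution $P$ on $\{0,1\}^n$ with the following property. Every hybrid PC $Q$ of size at most $2^{cn}$ has $\mathrm{KL}(P\|Q)\ge cn$ and total variation distance at least $1-2^{-cn}$ from $P$.

We add two remarks.

1. One family can have both kinds of hardness. Fix $\delta$, put the distribution of Theorem 2 on $\lfloor\delta n\rfloor$ variables, and put that of Theorem 1 independently on the others. Marginals of a hybrid PC of size $s$ are hybrid PCs of size $O(sn)$, and marginalization cannot increase divergence. So the gap is $\Omega(n)$ up to size $2^{\Omega(n)}$, and at least $(1-2\delta)n$ up to size $2^{n^{\Omega(1)}}$.

2. Theorem 1 also covers leaves that are structured-decomposable circuits with negative or complex weights, such as sums of squares. A circuit of this kind of size $s$ has rank $s^{O(1)}$ across each node of its variable tree (de Colnet and Mengel, 2021). List the variables by visiting larger subtrees first. Each prefix is then a disjoint union of at most $1+\log n$ subtrees, and rank is submultiplicative under such unions. The width is therefore $s^{O(\log n)}$, which only changes $c$.

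## 3 PGCs Can Hide Repeated Bits

A *grouping* $\Theta$ is a partition of the variables into groups. Let $P_\Theta$ be the distribution that draws an independent fair bit for each group and assigns it to all members. Two variables in the same group form a *link*. Our hard distributions are mixtures of $P_\Theta$ over a random $\Theta$.

### 3.1 The Forest Shuffle

For each large $M$, fix a loopless multigraph $G=(V,E)$ with $|V|+|E|=M$, maximum degree at most an absolute constant $\Delta$, and Laplacian spectral gap at least an absolute positive constant. For example, take the 8-regular expander of Gabber and Galil (1981) on $\lfloor\sqrt{M/5}\rfloor^2$ vertices, delete its loops, and duplicate edges evenly until $|V|+|E|=M$. Identify $V\cup E$ with $\mathbb Z_M$.

In a *rooted forest* $F$, each vertex is either a root or points along an incident edge, and the pointers form no directed cycle. In particular, no edge is used by both of its endpoints. This exclusion is also the source of the monotone hardness of spanning trees in Jerrum and Snir (1982) and Chattopadhyay et al. (2022). We use it to exchange blocks of data without collisions.

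**Definition 2.** Let $\pi_F$ be the involution of $V\cup E$ that exchanges each non-root vertex with the edge it points along and fixes everything else. The *forest shuffle* is $\pi=\pi_F$ for a uniformly random rooted forest $F$. Put $K_{ii'}=\Pr[\pi(i)=i']$.

For example, a single edge $e=\{u,v\}$ has three rooted forests. They give the identity and the transpositions $(u\,e)$ and $(v\,e)$. In general a rooted forest is determined by its roots and its edges, so there are at most $2^M$ of them.

Write $\bar f$ for the average entry of a vector $f$.

**Lemma 1.** There are absolute constants $\gamma\in(0,1)$ and $C>0$ with the following properties.

1. The polynomial $\mathbb E_\pi\prod_ih_{i,\pi(i)}$ involves at most $5M$ of the indeterminates $h_{ii'}$ and has a circuit of size $O(M^4)$.
2. For all $f,f'\in\mathbb R^M$, we have $f^\top Kf'\le M\bar f\,\bar f'+(1-\gamma)\|f\|_2\|f'\|_2$.
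3. If $h:\mathbb Z_M^2\to[0,1]$ and $Z=\sum_ih(i,\pi(i))$, then $\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{C\theta^2M}$ for $|\theta|\le1$.

Part 1 makes the shuffle cheap for a PGC. Parts 2 and 3 imply that no small family of partitions into small pieces can keep almost all pairs $(i,\pi(i))$ together.

### 3.2 Composing Shuffles

One shuffle hides only a constant fraction of the links. We therefore nest shuffles, in the spirit of the hierarchical composition of Zhang et al. (2021). Unlike in that operation, the polynomials we substitute share variables. The forest ensures that each product uses every variable once.

Let $t\ge2$ be a power of two and let $M\ge5t$ be a large prime. The elements of $[t]=\{0,\dots,t-1\}$ are called *labels*. For $b,\alpha\in[t]$, let $b\cdot\alpha\in\{0,1\}$ be the inner product of their binary expansions modulo 2.

**Definition 3.** The random *level-$j$ grouping* $\Theta_j$ of the variable set $[t]\times\mathbb Z_M^j$ is defined recursively. The grouping $\Theta_0$ has a single group. For $j\ge1$, call $\{\alpha\}\times\{i\}\times\mathbb Z_M^{j-1}$ the *block* $(\alpha,i)$, and proceed as follows.

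1. Independently draw a uniform $b\in[t]$, a uniform affine function $\sigma:\mathbb Z_M\to\mathbb Z_M$, and a forest shuffle $\pi$.
2. For $i\in\mathbb Z_M$, let *cell* $i$ be the union over $\alpha\in[t]$ of the blocks $\big(\alpha,\ \pi^{b\cdot\alpha}(i)+\sigma(\alpha)\big)$.
3. The cells partition the variables, and each is a copy of $[t]\times\mathbb Z_M^{j-1}$. Draw an independent level-$(j-1)$ grouping in each cell.

Every group contains exactly one variable of each label. Let $P_j=\mathbb E\,P_{\Theta_j}$, a distribution on $tM^j$ variables.

**Proposition 1.** The distribution $P_j$ has a PGC of size $O(M^{4j+3})$ and is supported on at most $2^{4M^j}$ points.

Thus the entropy is at most $4/t$ bits per variable, however many levels are used.

## 4 PCs Cannot Find the Repetitions

### 4.1 Only Short Links Help a PC

Let $\mathcal C$ be a family of sets of variables. An ordering of the variables is *admissible* if all its prefixes, including the empty one, belong to $\mathcal C$. Given an integer $a$, a link is *short* in an ordering if the positions of its ends differ by less than $a$.

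Define $\mathrm{short}(\Theta)$ as the largest number of short links in any admissible ordering, or zero if there is no such ordering. The ordering may depend on $\Theta$, but $\mathcal C$ may not.

**Lemma 2.** Let $Q$ be a hybrid PC of size $s$ on $n\ge2$ variables, and let $1\le a\le n$. There are a number $S$ with $\log S=O(\log(2n/a)\log(sn))$, a family $\mathcal C$ of at most $S$ sets, and at most $S^{n/a}$ distributions $R_\tau$ such that
$$Q(x)\le S^{n/a}\max_\tau R_\tau(x)\quad\text{for all }x.$$
Each $R_\tau$ is a product of distributions on consecutive intervals of an admissible ordering. Each factor either has at most $a$ variables or is SR.

The proof uses the known stack simulation of decomposable circuits by branching programs; see, for example, Beame and Liew (2015). The SR factors may be large, but negative dependence is of little use on repeated bits.

**Lemma 3.** Let $q$ be SR on $k$ variables, and let $\Theta$ be a grouping of them with groups of size at most $t$, where $t\ge2$. Then, for $\theta=t^{-4}$,
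$$\mathbb E_{X\sim P_\Theta}\,q(X)^\theta\le2^{-\theta(1-2/t)k}.$$

Together, the two lemmas show that a hybrid PC gains essentially at most one bit per short link.

**Proposition 2.** In the setting of Lemma 2, let $\Theta$ have groups of size at most $t$, where $t\ge2$, and put
$$\Lambda=n-\mathrm{short}(\Theta)-\frac{2n}{t}-\frac{2t^5n\log S}{a}.$$
For $X\sim P_\Theta$, we have $\mathbb E\log(1/Q(X))\ge\Lambda$, and $\Pr[Q(X)>2^{-\Lambda+u}]\le2^{-u/t^5}$ for all $u\ge0$.

### 4.2 Few Links Are Short

**Proposition 3.** There are absolute constants $\lambda<1$ and $C_0$ such that the following holds. Suppose the variables of $\Theta_j$ lie in a finite set $U$, that $\mathcal C$ consists of at most $2^{\sqrt M}$ subsets of $U$, and that $a\le\sqrt M$. Then
$$\mathbb E\,\mathrm{short}(\Theta_j)\le\binom t2M^j\big(\lambda^j+C_0^jM^{-1/4}\big).$$

The difficulty is that an ordering need not respect the levels, so the losses from different levels do not obviously multiply. We prove a stronger statement about subsets of the variables. A subset containing fractions $\bar x$ and $\bar y$ of the variables of two labels receives the potential $(\bar x\bar y)^{3/4}$.

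If the subset is unevenly spread over the blocks, the random shifts reduce the potential, because $3/4<1$. If it is evenly spread, cutting it into pieces reduces the potential, because $K$ expands and $3/4>1/2$. The next lemma covers both cases.

Put $r=\lceil8/\gamma\rceil$. For nonnegative vectors $x,y$ indexed by $\mathbb Z_M$, define
$$\Psi(x,y)=\max\ \frac1M\sum_{k=1}^r\sum_{i,i'}K_{ii'}\big(x^k_i\,y^k_{i'}\big)^{3/4}.$$
The maximum is over decompositions $x=\sum_kx^k$ and $y=\sum_ky^k$ into nonnegative vectors in which every $x^k$ has average at most $2\bar x/r$.

**Lemma 4.** If $x'$ and $y'$ are independent uniformly random cyclic shifts of $x$ and $y$, then
$$\mathbb E\,\Psi(x',y')\le(1-\kappa)(\bar x\bar y)^{3/4},\qquad\kappa=\gamma^2/2304.$$

Theorem 1 now follows by taking $t$ of order $1/\delta$ and $O(\log(1/\delta))$ levels.

## 5 Conclusion and Perspectives

A PGC of nearly linear size can compress its samples to $o(n)$ bits while every quasi-polynomial PC needs $n-o(n)$ bits, even with DPPs or signed structured circuits at its leaves. This determines the worst-case log-likelihood gap between the two models up to lower-order terms.

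The size threshold in Theorem 1 is only stretched exponential, and we have not optimized its constant. We do not know whether a gap of $(1-\delta)n$ can persist up to size $2^{\Omega(n)}$. Our proofs also do not cover nonsymmetric DPP leaves, or negative weights in a decomposable circuit that is not structured.

## Appendix: Proofs

### Proof for Lemma 1

*Part 1.* Given weights $w_{ue}$ for incident pairs $u\in e$, let $\mathcal L(w)$ be the $V\times V$ matrix with diagonal entries $\sum_{e\ni u}w_{ue}$ and $(u,v)$ entries $-\sum_{e=\{u,v\}}w_{ue}$. The directed matrix-tree theorem (Tutte, 1948), applied after joining every vertex $u$ to a new sink with weight $d_u$, states that
$$\det\big(\mathrm{diag}(d_u)+\mathcal L(w)\big)=\sum_F\ \prod_{u\text{ root}}d_u\prod_{u\text{ points along }e}w_{ue}.\tag{1}$$

Set $d_i=h_{ii}$ for $i\in V\cup E$ and $w_{ue}=h_{ue}h_{eu}$. These involve $M+4|E|\le5M$ indeterminates. Let $J$ be a signed incidence matrix of $G$, and let $W_{ue}=J_{ue}w_{ue}$. Taking a Schur complement,
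$$\det\begin{pmatrix}\mathrm{diag}(d_u)&-W\\J^\top&\mathrm{diag}(d_e)\end{pmatrix}=\Big(\prod_ed_e\Big)\det\big(\mathrm{diag}(d_u)+\mathcal L(w_{ue}/d_e)\big).$$
By (1), the right side is $\sum_F\prod_ih_{i,\pi_F(i)}$. The left side has a division-free circuit of size $O(M^4)$ (Berkowitz, 1984). It remains to multiply by the constant $1/\det(I+\mathcal L(\mathbf 1))$.

*Part 2.* The matrix $K$ is symmetric and stochastic because $\pi$ is an involution. Fix $e=\{u,v\}$ and put $p=(\Delta+1)^{-2}$. Making $u$ and $v$ roots is a map on forests that is at most $(\Delta+1)^2$-to-one, so both are roots with probability at least $p$. On such forests, letting $u$ point along $e$ creates no cycle and is injective. Hence $K_{uu},K_{ee},K_{ue}\ge p$. The bound on the diagonal shows that every eigenvalue of $K$ is at least $-1+2p$.

For a vector $f$, put $D=\sum_{u\in e}(f_u-f_e)^2$, summing over incident pairs. Then $f^\top(I-K)f\ge pD$. Let $m$ be the average of $f$ on $V$. Since $\sum_{e=\{u,v\}}(f_u-f_v)^2\le2D$, the spectral gap of $G$ gives $\sum_u(f_u-m)^2=O(D)$. Also,
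$$\sum_e(f_e-m)^2\le D+\Delta\sum_u(f_u-m)^2=O(D).$$
Therefore $\sum_i(f_i-\bar f)^2=O(f^\top(I-K)f)$. So $K$ has norm at most $1-\gamma$ on vectors of average zero, for an absolute $\gamma>0$. Part 2 follows by splitting $f$ and $f'$ into constant and mean-zero parts.

*Part 3.* Up to an additive constant, $Z$ is the sum over the pointers of $F$ of
$$\xi_{ue}=h(u,e)+h(e,u)-h(u,u)-h(e,e)\in[-2,2].$$
Let $N(\theta)=I+\mathcal L(e^{\theta\xi})$ and $\phi(\theta)=\ln\mathbb E\,e^{\theta(Z-\mathbb EZ)}$. By (1), $\phi$ and $\ln\det N$ differ by an affine function. Hence
$$\phi''=\mathrm{tr}(N^{-1}N'')-\mathrm{tr}\big((N^{-1}N')^2\big).$$
In each row of $N$, the diagonal entry exceeds the sum of the other absolute values by 1. So $\|N^{-1}\|\le1$ in the maximum row-sum norm. For $|\theta|\le1$, both $N'$ and $N''$ have norm $O(\Delta)$. Thus $|\phi''|=O(M)$. Since $\phi(0)=\phi'(0)=0$, Taylor's theorem finishes the proof. ∎

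### Proof for Proposition 1

The generating polynomial of $P_0$ is $g_0=\frac12(1+\prod_\alpha z_\alpha)$. For $j\ge1$, fix $b$ and $\sigma$. Let $h_{ii'}$ be $g_{j-1}$ applied to the blocks $(\alpha,i+\sigma(\alpha))$ with $b\cdot\alpha=0$ and the blocks $(\alpha,i'+\sigma(\alpha))$ with $b\cdot\alpha=1$. Given $b$ and $\sigma$, the generating polynomial is $\mathbb E_\pi\prod_ih_{i,\pi(i)}$.

Average over the $tM^2$ choices of $(b,\sigma)$. By Lemma 1, the circuit sizes satisfy
$$T_j\le tM^2\big(5MT_{j-1}+O(M^4)\big)\le M^4T_{j-1}+O(M^7).$$
This gives $T_j=O(M^{4j+3})$.

There are at most $tM^22^M\le2^{2M}$ choices of $(b,\sigma,\pi)$. So the support sizes satisfy $\log N_0=1$ and $\log N_j\le2M+M\log N_{j-1}$. Consequently $\log N_j\le M^j(1+2\sum_{i\ge0}M^{-i})\le4M^j$. ∎

### Proof for Lemma 2

*Normal form.* Multiply by constant functions of the missing variables, so that the children of each sum have equal scopes and the root has full scope. Delete nodes that are identically zero. Rescale so that each node computes a distribution on its scope and the weights of each sum add to 1. Drop nodes with empty scope and make all products binary. The result represents $Q$ and has $N=O(sn)$ nodes.

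Call a node *terminal* if it is a leaf or has at most $a$ variables in its scope. Fix an order on the scope of each terminal node. For a leaf of width at most $s$, use an order that witnesses the width.

*A sampler.* Start with a stack holding the root, and repeatedly pop the top node.

- If it is terminal, output a sample from its distribution, in the fixed order.
- Otherwise, if it is a sum, push one child chosen according to the weights.
- Otherwise, push both children, with a child of smaller scope on top.

The output has law $Q$. The stacks form an acyclic Markov chain that does not depend on the sampled values.

Each node on the stack has at least as many variables as all nodes above it together. A stack of height $h$ with a non-terminal top therefore holds more than $2^{h-1}a$ variables. So every stack has height at most $2+\log(n/a)$. Put
$$S=\max\big\{s,\ (n+1)(N+1)^{2+\log(n/a)}\big\}.$$

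The variables already output are exactly those not on the stack. Every prefix of an output order is thus determined by a stack and a position in its top node. Let $\mathcal C$ be the family of these prefixes. It has at most $S$ members.

*Factorization.* For each position divisible by $a$, record the stack whose top node outputs that position. There are at most $S^{n/a}$ possible records $\tau$. Let $Q_\tau$ be the law of the output given $\tau$. Then $Q\le\max_\tau Q_\tau$.

Conditioning on $\tau$ is the same as conditioning on visiting its stacks. By the Markov property, $Q_\tau$ is the product of the distributions of the recorded terminal nodes and one distribution for each gap before, between or after them. Each gap has fewer than $a$ variables. All these scopes are consecutive intervals in the output order of any run with record $\tau$.

*Leaves of small width.* It remains to split each recorded leaf $q$ of width at most $s$ that has more than $a$ variables. Let $x$ denote its first $a$ variables, $y$ the others, and $q'$ the marginal on $y$.

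Auerbach's lemma says that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Apply it to the column space of $[q(x,y)]$ with the $\ell_1$ norm, obtaining $f_1,\dots,f_k$ with $k\le s$. Column $y$ has norm $q'(y)$, so
$$q(x,y)\le q'(y)\sum_i|f_i(x)|\le s\,q_1(x)\,q'(y),\qquad q_1=\frac1k\sum_i|f_i|.$$
Here $q_1$ is a distribution. The marginal $q'$ again has width at most $s$ in the induced order, so we may repeat. Over all recorded leaves there are at most $n/a$ splits. This gives $Q_\tau\le s^{n/a}R_\tau$ with $R_\tau$ of the required form. ∎

### Proof for Lemma 3

Let $\eta=1/(2t)$. Let $\tilde q$ be the law of a sample of $q$ after each bit is flipped independently with probability $\eta$. Then $q\le(1-\eta)^{-k}\tilde q\le2^{k/t}\tilde q$.

If $g$ is the generating polynomial of $q$, that of $\tilde q$ is
$$\prod_i(1-\eta+\eta z_i)\cdot g\big(\psi(z_1),\dots,\psi(z_k)\big),\qquad\psi(z)=\frac{(1-\eta)z+\eta}{\eta z+1-\eta}.$$
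The map $\psi$ preserves the upper half-plane, so $\tilde q$ is SR. Identify assignments with sets. SR distributions satisfy the negative lattice condition $\tilde q(A)\tilde q(B)\ge\tilde q(A\cup B)\tilde q(A\cap B)$ (Borcea et al., 2009). As $\tilde q$ is positive, $f=\log\tilde q$ is submodular.

Fix a group $\Gamma$ and an assignment $Y$ outside it. For every $T\subseteq\Gamma$,
$$f(Y)+f(Y\cup\Gamma)\le f(Y\cup T)+f(Y\cup(\Gamma\setminus T)).$$
Averaging over $T$ shows that replacing the common bit of $\Gamma$ by independent bits cannot decrease $\mathbb Ef$. Do this for every group and apply Jensen's inequality. This gives
$$\mathbb Ef(X)\le2^{-k}\sum_x\log\tilde q(x)\le-k.$$

Flipping one variable changes $f$ by at most $\log((1-\eta)/\eta)\le t$. So flipping a group $\Gamma$ changes $f$ by at most $c_\Gamma=t|\Gamma|$, and $\sum_\Gamma c_\Gamma^2\le t^3k$. The bounded differences inequality $\mathbb E\,e^{v(f-\mathbb Ef)}\le e^{v^2\sum c_\Gamma^2/8}$ (McDiarmid, 1989) yields
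$$\mathbb E\,\tilde q(X)^\theta\le2^{-\theta k+\theta^2t^3k}=2^{-\theta(1-1/t)k}.$$
Combining this with $q\le2^{k/t}\tilde q$ proves the lemma. ∎

### Proof for Proposition 2

Let $\theta=t^{-4}$, and write $R_\tau=\prod_lq_l$, where $q_l$ has scope $A_l$.

Suppose $|A_l|\le a$ and $A_l$ contains $m_l$ links. Then $A_l$ meets at least $|A_l|-m_l$ groups, so no value of $X_{A_l}$ has probability above $2^{-(|A_l|-m_l)}$. Hence
$$\mathbb E\,q_l^\theta\le(\mathbb E\,q_l)^\theta\le2^{-\theta(|A_l|-m_l)}.$$
These links are all short in one admissible ordering, so the $m_l$ sum to at most $\mathrm{short}(\Theta)$. The remaining factors are SR and obey Lemma 3.

Finner's (1992) inequality states that $\mathbb E\prod_lf_l^{1/t}\le\prod_l(\mathbb Ef_l)^{1/t}$ for nonnegative functions of independent random variables, provided each variable enters at most $t$ of the functions. The bit of each group enters at most $t$ factors. Taking $f_l=q_l^\theta$ gives
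$$\mathbb E\,R_\tau(X)^{1/t^5}\le2^{-(n-\mathrm{short}(\Theta)-2n/t)/t^5}.$$
By Lemma 2, $Q^{1/t^5}\le S^{n/a}\sum_\tau R_\tau^{1/t^5}$, and the sum has at most $S^{n/a}$ terms. So $\mathbb E\,Q(X)^{1/t^5}\le2^{-\Lambda/t^5}$. The two claims follow from Jensen's and Markov's inequalities. ∎

### Proof for Lemma 4

The claim is trivial if $x$ or $y$ is zero. Otherwise, by homogeneity, assume $\bar x=\bar y=1$. Write $\mathbb E_i$ for the average over $i\in\mathbb Z_M$. Let $D_x=\mathbb E_i(1-x_i)_+$, define $D_y$ likewise, and put $D=\max\{D_x,D_y\}$.

We have
$$1-\mathbb E_i\sqrt{x_i}=\tfrac12\,\mathbb E_i(1-\sqrt{x_i})^2\ge D_x^2/8.$$
By Cauchy–Schwarz, $\mathbb E_ix_i^{3/4}\le(\mathbb E_i\sqrt{x_i})^{1/2}\le1-D_x^2/16$. The same holds for $y$.

Let $\mathbb E_K$ denote the average over pairs $(i,i')$ with law $K/M$, and put $p=\mathbb E_K(x'_iy'_{i'})^{3/4}$. Averaging over the two shifts gives
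$$\mathbb E\,p=\big(\mathbb E_ix_i^{3/4}\big)\big(\mathbb E_iy_i^{3/4}\big)\le1-D^2/16.\tag{2}$$

Now fix the shifts and decompositions attaining $\Psi(x',y')$. Write $x^k_i=x'_iu^k_i$ and $y^k_i=y'_iv^k_i$, where $u_i$ and $v_i$ are probability vectors indexed by $k$. For any probability vectors $u$ and $v$,
$$\sum_k(u^kv^k)^{3/4}\le\Big(\sum_k\sqrt{u^kv^k}\Big)^{1/2}\langle u,v\rangle^{1/2}\le1-\tfrac12\big(1-\langle u,v\rangle\big).$$
Therefore
$$\Psi(x',y')\le p-\tfrac12T,\qquad T=\mathbb E_K\Big[(x'_iy'_{i'})^{3/4}\big(1-\langle u_i,v_{i'}\rangle\big)\Big]\ge0.\tag{3}$$

*Case 1: $D>\gamma/12$.* Then (2) and (3) give $\mathbb E\Psi\le1-\gamma^2/2304$.

*Case 2: $D\le\gamma/12$.* Since $(x'_iy'_{i'})^{3/4}\ge1-(1-x'_i)_+-(1-y'_{i'})_+$, we have
$$T\ge1-\mathbb E_K\langle u_i,v_{i'}\rangle-2D.$$
Also $u_i^k\le x_i^k+(1-x'_i)_+$, so each $u^k$ has average at most $2/r+D$. The averages of the $v^k$ sum to 1, and both $\sum_k\|u^k\|_2^2$ and $\sum_k\|v^k\|_2^2$ are at most $M$. Summing part 2 of Lemma 1 over $k$ gives
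$$\mathbb E_K\langle u_i,v_{i'}\rangle\le2/r+D+1-\gamma.$$
So $T\ge\gamma-2/r-3D\ge\gamma/2$. By (2) and (3), $\mathbb E\Psi\le1-\gamma/4$. ∎

### Proof for Proposition 3

Put $\lambda=1-\kappa/2$, $C_0=r(C+5)$ and $e_j=C_0^jM^{-1/4}$. Fix labels $\alpha\ne\beta$, and let $L$ and $R$ be the sets of variables with these labels. The links between $L$ and $R$ form a perfect matching.

For a fixed set $A\subseteq L\cup R$, let $\Phi_j(A)$ be $M^{-j}$ times the maximum, over admissible orderings of $U$, of the number of short links with both ends in $A$. Let $\bar x$ and $\bar y$ be the densities of $A$ in $L$ and $R$. We prove by induction on $j$, for every placement of the variables in $U$ and every $A$, that
$$\mathbb E\,\Phi_j(A)\le\lambda^j(\bar x\bar y)^{3/4}+e_j.\tag{4}$$
The proposition follows by taking $A=L\cup R$ and summing over pairs of labels.

For $j=0$ there is one link, and (4) is immediate. Let $j\ge1$. If $|A\cap L|<r$, then $\Phi_j(A)\le r/M\le e_j$. So assume $|A\cap L|\ge r$.

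Condition on $b$ and $\sigma$. Let $L_i$ be the block $(\alpha,i+\sigma(\alpha))$ and $R_i$ the block $(\beta,i+\sigma(\beta))$. Let $x'_i$ and $y'_i$ be the densities of $A$ in them. Since $M$ is prime, $\sigma(\alpha)$ and $\sigma(\beta)$ are independent and uniform. So, as $\sigma$ varies, $x'$ and $y'$ are independent uniform cyclic shifts of fixed vectors with averages $\bar x$ and $\bar y$. Each of the following cases has probability $1/2$, independently of $\sigma$.

*Case 1: $b\cdot\alpha=b\cdot\beta$.* The cells meet $L\cup R$ in the sets $L_i\cup R_i$. Allowing a different ordering for each cell can only increase the count, so
$$\Phi_j(A)\le\frac1M\sum_i\Phi_{j-1}\big(A\cap(L_i\cup R_i)\big).$$
Apply the induction hypothesis and average over $\sigma$. By concavity of $z^{3/4}$, the expectation is at most $\lambda^{j-1}(\bar x\bar y)^{3/4}+e_{j-1}$.

*Case 2: $b\cdot\alpha\ne b\cdot\beta$.* Since $\pi$ is an involution, the cells meet $L\cup R$ in the sets $L_i\cup R_{\pi(i)}$. Let $\mathcal B$ be the family of sets $A\cap(D'\setminus D)$ with $D,D'\in\mathcal C$. It has at most $2^{2\sqrt M}$ members. For $B\in\mathcal B$ put
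$$W(B)=\frac1M\sum_i\Phi_{j-1}\big(B\cap(L_i\cup R_{\pi(i)})\big).$$

We first show that all the $W(B)$ are close to their means. Given $\pi$, the summands are independent and lie in $[0,1]$. The $i$th has mean $h_B(i,\pi(i))$ for a fixed function $h_B$ with values in $[0,1]$. Hoeffding's lemma, followed by part 3 of Lemma 1, gives
$$\mathbb E\,e^{\theta M(W(B)-\mathbb EW(B))}\le e^{(C+1)\theta^2M}\qquad(0\le\theta\le1).$$
Sum over $B$, apply Jensen's inequality, and take $\theta=M^{-1/4}$. This yields
$$\mathbb E\max_{B\in\mathcal B}\big(W(B)-\mathbb EW(B)\big)\le\frac{\ln|\mathcal B|}{\theta M}+(C+1)\theta\le(C+3)M^{-1/4}.\tag{5}$$

Now take an ordering attaining $\Phi_j(A)$. Cut it into $r$ consecutive intervals, each containing at most $\lceil|A\cap L|/r\rceil\le2|A\cap L|/r$ elements of $A\cap L$. Let $B_1,\dots,B_r\in\mathcal B$ be their intersections with $A$. The links form a matching, so at most $a$ short links cross each boundary. Hence
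$$\Phi_j(A)\le\sum_kW(B_k)+ra/M.\tag{6}$$

For any fixed partition $B_1,\dots,B_r$ of this kind, the densities of the $B_k$ in the blocks form decompositions allowed in the definition of $\Psi(x',y')$. Also $\mathbb EW(B)=\frac1M\sum_{i,i'}K_{ii'}h_B(i,i')$. Applying the induction hypothesis to each $h_{B_k}(i,i')$ gives the deterministic bound
$$\sum_k\mathbb EW(B_k)\le\lambda^{j-1}\Psi(x',y')+re_{j-1}.\tag{7}$$

Combine (5), (6) and (7), and average over $\sigma$ using Lemma 4. The expectation in Case 2 is at most
$$(1-\kappa)\lambda^{j-1}(\bar x\bar y)^{3/4}+re_{j-1}+r(C+4)M^{-1/4}\le(1-\kappa)\lambda^{j-1}(\bar x\bar y)^{3/4}+e_j.$$
Averaging the two cases proves (4). ∎

### Proof for Theorem 1

*Parameters.* Let $t$ be the power of two in $[9/\delta,18/\delta)$, and let $\ell$ be the least integer with $\lambda^\ell\le t^{-2}$. Let $M$ be the largest prime not exceeding $n^{\varepsilon/(8\ell)}$, and put $a=\lfloor\sqrt M\rfloor$.

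Write $\rho=\log(1/\delta)$, so that $1\le\rho\le c\sqrt{\log n}$. Both $\log t$ and $\ell$ are $O(\rho)$. By Bertrand's postulate, $\log M\ge c_1(\log n)/\rho$ for large $n$, where $c_1>0$ depends only on $\varepsilon$. For $s=2^{n^{c/\rho}}$ this implies
$$\rho\le(c^2/c_1)\log M,\qquad\log s\le M^{c/c_1},\qquad\log n=M^{o(1)}.$$
Choose $c$ so small that $t$, $C_0^\ell$, $\log s$ and $\log n$ are all at most $M^{1/20}$ for large $n$. In Lemma 2 we then have $\log S=O(M^{1/10})$. So, for large $n$,
$$5t\le M,\qquad2t^6\log S\le a,\qquad C_0^\ell M^{-1/4}\le t^{-2}.\tag{8}$$

*The distribution.* Put $n_0=tM^\ell$, and note that $t^6n_0\le M^{2\ell}\le n^{\varepsilon/4}$. Let $P$ consist of $m=\lfloor n/n_0\rfloor$ independent copies of $P_\ell$, together with independent fair bits on the remaining variables. There are fewer than $n_0\le n/t$ of these.

By Proposition 1, $P$ has a PGC of size $O(nM^{3\ell+3})=O(n^{1+\varepsilon})$, and every step of its construction takes polynomial time. Its support has at most $2^{5n/t}\le2^{\delta n}$ points.

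*Divergence.* Fix a hybrid PC $Q$ of size at most $s$, and take $\mathcal C$ from Lemma 2. Let $Y$ be the sum of $\mathrm{short}(\cdot)$ over the groupings of the $m$ copies. The overall grouping $\Theta$ satisfies $\mathrm{short}(\Theta)\le Y$. By Proposition 3 and (8),
$$\mathbb EY\le m\binom t2M^\ell\cdot2t^{-2}\le n/t.$$
By (8), the quantity in Proposition 2 satisfies $\Lambda\ge n-3n/t-Y$. So the log-loss of $Q$ is at least $n-4n/t$. Subtracting $H(P)\le5n/t$ gives
$$\mathrm{KL}(P\|Q)\ge n-9n/t\ge(1-\delta)n.$$

*Tail bound.* The variable $Y$ is a sum of $m$ independent terms in $[0,tn_0]$. Hoeffding's inequality gives $\Pr[Y>2n/t]\le\exp(-2n/(t^4n_0))$. When $Y\le2n/t$, Proposition 2 with $u=n/t$ shows that $Q(X)>2^{-(n-6n/t)}$ has conditional probability at most $2^{-n/t^6}$. The two probabilities sum to at most $2\cdot2^{-n^{1-\varepsilon/4}}$, which is at most $2^{-n^{1-\varepsilon}}$ for large $n$. ∎

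### Proof for Theorem 2

*The distribution.* Put $\zeta=\gamma/32$, $k=\lceil1/\zeta\rceil$ and $M=\lfloor n/(2k)\rfloor$. Draw a forest shuffle $\pi$, and link the variable $X_{i,\nu}$ to $X'_{\pi(i),\nu}$ for all $i\in\mathbb Z_M$ and $1\le\nu\le k$. The remaining variables, fewer than $2k$, are singleton groups. Let $P$ be the resulting mixture.

Part 1 of Lemma 1, with $h_{ii'}=\prod_\nu\frac12(1+z_{i,\nu}z'_{i',\nu})$, gives a PGC of size $O(n^4)$. For large $n$, the support has at most $2^{M+n-kM}\le2^{(1/2+\zeta)n}$ points.

*Short links.* Let $A$ be a fixed set of at most $\gamma M/2$ variables. For each $\nu$, let $p_\nu$ and $p'_\nu$ be the numbers of variables $X_{i,\nu}$ and $X'_{i,\nu}$ in $A$. By part 2 of Lemma 1, the expected number of links in $A$ is at most
$$\sum_\nu\Big(\frac{p_\nu p'_\nu}{M}+(1-\gamma)\sqrt{p_\nu p'_\nu}\Big)\le\Big(1-\frac\gamma2\Big)\frac{|A|}2=\Big(\frac12-8\zeta\Big)|A|.$$
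Put $r'=\lceil8k/\gamma\rceil$. The number of links in $A$ has the form $k\sum_ih(i,\pi(i))$ with $h$ taking values in $[0,1]$. By part 3 of Lemma 1 and Markov's inequality, it exceeds its mean by $\zeta n/r'$ with probability $2^{-\Omega(n)}$.

Apply Lemma 2 with $a=\lfloor\zeta n/r'\rfloor$ to a hybrid PC $Q$ of size at most $2^{cn}$. Since $n/a=O(1)$, we have $\log S=O(cn+\log n)$. Every admissible ordering splits into $r'$ intervals of length at most $\lceil n/r'\rceil\le\gamma M/2$. Each interval is one of at most $S^2$ fixed sets, and at most $a$ short links cross each boundary. For small $c$, a union bound shows that with probability $1-2^{-\Omega(n)}$,
$$\mathrm{short}(\Theta)\le(1/2-8\zeta)n+\zeta n+r'a\le(1/2-6\zeta)n.$$

*Conclusion.* Use Proposition 2 with $t=\lceil2/\zeta\rceil$. For small $c$, the last term subtracted in $\Lambda$ is at most $\zeta n$. So $\Lambda\ge(1/2+4\zeta)n$ on the event above.

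Let $T$ be the set of points $x$ in the support of $P$ with $Q(x)\le2^{-(1/2+3\zeta)n}$. Proposition 2 with $u=\zeta n$ gives $P(T)\ge1-2^{-\Omega(n)}$. The bound on the support gives $Q(T)\le2^{-2\zeta n}$. So the total variation distance is $1-2^{-\Omega(n)}$. By data processing,
$$\mathrm{KL}(P\|Q)\ge P(T)\log\frac1{Q(T)}-1\ge\zeta n$$
for large $n$. Decreasing $c$ if necessary proves the theorem. ∎
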